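# Crowd-sourcing without a Correct Majority via Isoperimetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of binary answers from crowd-sourced responses in the latent variable model of Lee and Shah, where each worker's accuracy is an unknown Lipschitz function of a hidden $d$-dimensional task feature. Responses cannot distinguish the truth from its negation, and the usual remedy is to assume that the crowd's majority is right on every task. We ask whether one bit of ground truth can replace this assumption.

Let $R$ be the error of the best rule that knows the model and sees $k$ responses to a task. For features uniform on a cube and accuracies bounded away from 0 and 1, we show that one bit suffices in the worst case exactly when $R=o(k^{-1/2})$. More precisely, given the answers to $n$ random tasks, the minimax fraction of errors for $d\ge2$ and $R\gtrsim k^{-d/2}$ is of order

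$$R+\min\Big\{1,\ (\sqrt k\,R)^{d/(d-1)},\ \sqrt k\,R\,n^{-1/d}\Big\}.$$

The upper bound uses $(1+\epsilon)k$ responses per task, and the lower bound holds with unlimited responses. Choosing the $n$ tasks adaptively gains at most a factor $O(\ln k)$. If accuracies may reach 0 and 1, the one-bit threshold moves to $R=o(k^{-1})$.

**CCS CONCEPTS:** Theory of computation → Machine learning theory; Semi-supervised learning.

**KEYWORDS:** Crowdsourcing, Graphon estimation, Identifiability, Gold tasks, Isoperimetric inequality

## 1 INTRODUCTION

### 1.1 Background

Crowds are sometimes systematically wrong. A misleading image or a common misconception can fool most workers, and collecting more votes then only confirms the mistake.

Lee and Shah [14] proposed a model that can express such behavior. Worker $j$ answers task $i$ correctly with probability $F_{ij}$, and the matrix $F$ satisfies a regularity condition, such as Lipschitz dependence on latent features. They observe that replacing $F$ by $1-F$ and negating all answers leaves the law of the data unchanged. To break this symmetry, they assume that every row of $F$ has average above $1/2$. In passing, they remark that one bit of outside information would also separate the two explanations.

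These remedies differ greatly in strength. The first fixes a sign for every task, while the second fixes one sign in total. Any subset of the rows can be complemented without changing the data, so one bit suffices only if regularity excludes every substantial partial flip. Since the features are hidden, a partially flipped matrix may well be Lipschitz in some other set of features. When is one bit enough, and how much ground truth is needed otherwise?

### 1.2 Contributions

We answer both questions for the Lipschitz model with features uniform on a cube. A rule that sees $k$ noisy responses cannot distinguish features much closer than $k^{-1/2}$. We show that if two models explain the same data but disagree on a region of tasks, the boundary of that region carries a layer of ambiguous tasks of about this width. Hence $\sqrt kR$ bounds the *perimeter* of the region, and isoperimetry bounds its volume.

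This leads to a simple algorithm. It fits any Lipschitz model to the unlabeled responses, imputes the hidden features, and corrects each imputed answer using the nearest task whose answer is known. It needs no majority assumption, no trusted worker and no identifiability of the model.

We prove a matching lower bound. The resulting rate has a plateau: if one known answer brings the minimax error down to $\alpha$, then the next $1/\alpha$ known answers improve it by only a constant factor.

Finally, we show that the reduction to graphon estimation in [14] survives without the majority assumption. Given an accurate matrix estimator and one known answer, a polynomial-time procedure recovers most of the answers.

### 1.3 Organization

Section 2 gives the model and Section 3 reviews earlier work. Section 4 presents the algorithms. The results are stated in Section 5 and proved in Section 6. Section 7 discusses what remains open.

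### 1.4 Notation

We write $[N]=\{1,\dots,N\}$. For $x\in\mathbb R^W$, let $\|x\|^2=\frac1W\sum_jx_j^2$. In $\mathbb R^d$, $|t|$ is the Euclidean norm and $|A|$ is volume. Positive constants $c,C,C_0,\dots$ depend only on the model parameters $d,\Lambda,\kappa$, and $c,C$ may change between occurrences. Our rates use

$$\Psi(P,n)=\min\big\{1,\ P^{d/(d-1)},\ Pn^{-1/d}\big\}.$$

Note that $\Psi(xP,n)\le x^2\Psi(P,n)$ for $x\ge1$.

## 2 SETUP

### 2.1 Model and Problem Statement

There are $T$ tasks and $W$ workers. Task $i$ has an answer $a_i\in\{-1,1\}$ and a hidden feature $t_i$. The features are independent and uniform on $\Omega=[-\frac12,\frac12]^d$, with $d\ge2$. When asked, worker $j$ responds $a_i$ with probability $F_{ij}=f_j(t_i)$ and $-a_i$ otherwise, independently across pairs. Put $g(t)=(2f_j(t)-1)_{j\in[W]}$. The *expected row* of task $i$ is $H_i=a_ig(t_i)$.

We take the answers to be independent uniform signs, independent of the features. This loses no generality, because an algorithm can multiply the data of each task by a fresh random sign and undo this at the end.

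The algorithm is also told the answers to $n\ge1$ *gold tasks*. Unless stated otherwise, these are chosen uniformly at random.

### 2.2 Performance Metric

*Accuracy.* The loss is $\mathcal L_1=\frac1T\sum_i\mathbb I(\hat a_i\ne a_i)$.

*Benchmark.* A *panel* is a uniformly random ordered list of $k$ distinct workers, together with their responses to one task. A *rule* $\phi$ maps panels to $\{-1,1\}$. It is *neutral* if negating all responses negates its output. The *oracle error* is

$$R_k(f)=\min_\phi\ \mathbb P_f(\phi\ne a).$$

Thus the oracle knows every $f_j$ but not the task's feature. Breaking ties by the first response gives a neutral minimizer.

### 2.3 Operating Assumptions

**Condition 2.1.** *Each task is assigned independently to a uniformly random ordered list of $\ell$ distinct workers, where $k<\ell\le2k$ and $W\ge3k$.*

The list and its responses form the task's *record* $Z_i$. We denote its law by $Q_f$.

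**Condition 2.2.** *For known $\Lambda>0$ and $\kappa\in[0,\frac12)$, each $f_j:\Omega\to[\kappa,1-\kappa]$ is $\Lambda$-Lipschitz.*

Let $\mathcal F$ be the class of such models, and let $\mathcal F(k,R)=\{f\in\mathcal F:R_k(f)\le R\}$. Compared with [14], we use a single Lipschitz piece and a uniform feature law, but we require no regularity across workers. By composition, any feature law that is a Lipschitz image of the uniform law is also covered.

The *resolution* of a panel is

$$h=k^{-1/2}\ \text{ if }\kappa>0,\qquad h=k^{-1}\ \text{ if }\kappa=0.$$

### 2.4 Dropping the Essential Assumption

If $\frac1W\sum_jg_j(t)\ge\delta>0$ for all $t$, majority vote shows that $R_k\le e^{-k\delta^2/2}$. A small oracle error is a much weaker requirement. For $W\ge5$, consider

$$f_j(t)=\tfrac12+\tfrac18\cos2\pi\big(t^{(1)}-\tfrac jW\big)+\tfrac18\cos4\pi\big(t^{(1)}-\tfrac jW\big),$$

where $t^{(m)}$ is the $m$-th coordinate of $t$. Every worker has overall accuracy exactly $1/2$, and on every task the crowd has average accuracy exactly $1/2$. Nevertheless, with $\omega=2\pi(t^{(1)}-t'^{(1)})$,

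$$\|g(t)+g(t')\|^2=\tfrac1{16}(2+\cos\omega+\cos2\omega)\ge\tfrac7{128}.$$

Lemma 6.4 below gives $R_k\le Ce^{-ck}$. Our results then recover almost all the answers from one gold task.

## 3 RELATED WORKS

In the one-coin Dawid–Skene model [5], all tasks are alike and the expected response matrix has rank one. Only a global sign is then ambiguous. It is fixed by a trusted worker [8] or by the average quality of the crowd [11].

Guarantees for heterogeneous tasks generally assume that workers beat chance on each task, individually [17, 18] or on average [12, 14]. The approach of [9] uses gold tasks for each of finitely many types. The smooth parametric models of [21, 22] are fitted to the responses and evaluated empirically. Other methods use additional data, such as observed item features with anchor conditions [10], or workers' predictions of each other [15].

Our problem is also one of semi-supervised learning. Castelli and Cover [3] showed that if the unlabeled mixture is known and identifiable, one label gives error $2R(1-R)$, where $R$ is the Bayes error. Dan et al. [4] allow an incorrect mixture and pay for its distance from the true one. Rigollet [16] assumes that the optimal label is constant on density clusters. Our mixtures are not identifiable, and we determine what this costs.

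The closest idea is *expansion*, introduced for co-training by Balcan, Blum and Yang [2] and developed by Wei, Shen, Chen and Ma [20]. The principle that isoperimetry turns local consistency into global correctness is theirs. In [20], classes expand by a factor $\gamma>1$ under a given family of input perturbations, and the true labeling has inconsistency at most $\mu$. A balanced minimizer of inconsistency then has error at most $\max\{\gamma/(\gamma-1),2\}\mu$, up to relabeling.

On the cube at scale $h$, the factor $\gamma-1$ has order $h$, so the analogous bound here is $R/h$. We obtain the sharp order $(R/h)^{d/(d-1)}$, its dependence on $n$, and matching lower bounds. Our features are unobserved, and our main algorithm does not minimize inconsistency: any model that fits the data will do.

Lee and Shah close their paper by suggesting that one choose the answers that make $F$ most regular. The procedure in Section 4.2 is a version of that suggestion.

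## 4 ALGORITHM

We use a subroutine FIT that takes unlabeled records and returns a model in $\mathcal F$.

*Task Assignment.* Assign tasks as in Condition 2.1. Split the non-gold tasks into two halves, independently of the data.

*Inferring True Answers.* Label each half as follows.

1. Run FIT on the other half to obtain $\hat f$.
2. For every task $i$ in this half, and for every gold task, draw $(\tilde t_i,\tilde a_i)$ from the posterior of feature and answer given $Z_i$ under $\hat f$. If $Z_i$ has probability zero under $\hat f$, draw from the prior. Gold answers are not used in this step.
3. For each task $i$ in this half, let $j$ be the gold task minimizing $|\tilde t_i-\tilde t_j|$, and output
$$\hat a_i=\tilde a_i\,\tilde a_j\,a_j.$$

*Remarks.* The fitted model may be wrong on whole regions of tasks. Step 3 reverses an imputed answer when the imputed answer of the nearest gold task is wrong.

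### 4.1 Choice of Subroutine FIT

**Property 4.1.** *Given at least $\lfloor T/3\rfloor$ independent records from $f$, FIT returns $\hat f\in\mathcal F$ such that $d_{TV}(Q_{\hat f},Q_f)\le\eta$ with probability at least $1-\eta$.*

**Lemma 4.2.** *For $\eta\in(0,1]$, minimum distance estimation over a finite net of $\mathcal F$ has Property 4.1 whenever $T/W\ge Ck^d\eta^{-d-2}$.*

This implementation is an exhaustive search. We next give an efficient alternative for one gold task.

### 4.2 A Polynomial-Time Variant

Put $\tau=2\sqrt{\kappa(1-\kappa)}\,h$ if $\kappa>0$, and $\tau=h$ if $\kappa=0$.

1. Use any graphon or matrix estimator to obtain estimates $\hat H_i$ of the expected rows.
2. Call $b\in\{-1,0,1\}^T$ *separated* if $\|b_i\hat H_i+b_{i'}\hat H_{i'}\|>\tau/2$ whenever $i\ne i'$ and $b_ib_{i'}\ne0$. Find a separated vector whose number of zeros is within a factor $C\sqrt{\ln T}$ of the minimum.
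3. Replace the zeros by ones. Output this vector or its negation, whichever agrees with the gold task.

Section 6.3 shows how to carry out Step 2.

## 5 MAIN RESULTS

**Theorem 5.1.** *Assume Conditions 2.1 and 2.2, Property 4.1, and $n\le T/3$. Let $\bar R=\lceil k/(\ell-k)\rceil\,(R_k(f)+\eta)$. The algorithm of Section 4 satisfies*

$$\mathbb E[\mathcal L_1]\le C\big[\bar R+\Psi(\bar R/h,n)\big].$$

Taking $\eta=R$ in Lemma 4.2 gives the following.

**Corollary 5.2.** *Let $\epsilon,R\in(0,1]$, $\ell=\lceil(1+\epsilon)k\rceil$, $W\ge3k$, $n\le T/3$ and $T/W\ge Ck^dR^{-d-2}$. For every $f\in\mathcal F(k,R)$,*

$$\mathbb E[\mathcal L_1]\le C\epsilon^{-2}\big[R+\Psi(R/h,n)\big].$$

The required number of tasks per worker is polynomial in $k$ and $1/R$, and does not grow with the size of the crowd.

The proof also certifies aggregation rules without ground truth. A neutral rule that is reproducible across panels is almost always right or almost always wrong.

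**Corollary 5.3.** *Let $f\in\mathcal F$ and $W\ge3k$. Suppose a neutral rule $\phi$ gives different outputs on two disjoint panels for the same task with probability $D$. Then*

$$\min\{\mathbb P(\phi\ne a),\ \mathbb P(\phi=a)\}\le C\big[D+(D/h)^{d/(d-1)}\big].$$

### 5.1 Results on optimality

**Theorem 5.4.** *There is a constant $C_0$ with the following property. Let $C_0h^d\le R\le1$, $W\ge3k$, $n\ge1$, and let $T$ be sufficiently large. In each case below, every algorithm has at least the stated expected loss on some $f\in\mathcal F(k,R)$. This holds even if it sees all responses and all expected rows.*

*(a) If $\kappa>0$ and there are $n$ random gold tasks: $c[R+\Psi(R/h,n)]$.*

*(b) If $\kappa>0$ or $\Lambda\ge8$, and the algorithm instead receives one bit that may depend arbitrarily on the model, answers and data: $c[R+\Psi(R/h,1)]$.*

*(c) If $\kappa>0$ and the algorithm chooses $n$ gold tasks adaptively: $c\big[R+\Psi\big(R/(h\sqrt{\ln k}),n\big)\big]$.*

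Together with Corollary 5.2, part (b) answers our first question.

**Corollary 5.5.** *Suppose $\kappa>0$ or $\Lambda\ge8$. Let $k\to\infty$, with $R=R(k)\in(0,1]$, $\ell=2k$, $W\ge3k$ and $T$ sufficiently large. One bit permits vanishing worst-case loss over $\mathcal F(k,R)$ if and only if $R/h\to0$. When it does, one random gold task suffices.*

For $\kappa>0$, the rate has three regimes.

| Oracle error | Loss with one gold task | Effect of further gold tasks |
|---|---|---|
| $R\lesssim k^{-d/2}$ | $O(R)$ | The oracle's order is already attained. |
| $k^{-d/2}\ll R\ll k^{-1/2}$ | $\alpha\asymp(\sqrt kR)^{d/(d-1)}$ | No gain until $n\asymp1/\alpha$. Order $R$ is reached at $n\asymp k^{d/2}$. |
| $k^{-1/2}\lesssim R\ll1$ | Constant | The loss vanishes exactly when $n\gg(\sqrt kR)^d$. |

### 5.2 Results in polynomial time

**Theorem 5.6.** *Let $f\in\mathcal F$, $k\le W$, $T\ge 3$ and $T/\ln T\ge Ch^{-d}$. Suppose that, under any assignment scheme, $\frac1T\sum_i\|\hat H_i-H_i\|^2\le\zeta$ with probability at least $1-\eta$. Put*

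$$\mu=\sqrt{\ln T}\,\Big(R_k(f)+\frac{\zeta}{h^2}+\frac{\ln T}T\Big).$$

*Given $\hat H$ and one gold task, the procedure of Section 4.2 runs in randomized polynomial time and satisfies $\mathbb E[\mathcal L_1]\le C[\mu+\Psi(\mu/h,1)]+\eta$.*

## 6 PROOFS

### 6.1 Proofs of the upper bounds

For a rule $\phi$ and $x\in[2\kappa-1,1-2\kappa]^W$, let $U(x)$ be the mean of $\phi$ on a panel in which worker $j$'s response has mean $x_j$. If $\phi$ is neutral, then $U$ is odd and

$$u(t):=U(g(t))=\mathbb E[a\phi\mid t,a].$$

**Lemma 6.1.** *$|U(x)-U(x')|\le\|x-x'\|/\tau$.*

*Proof.* Fix the panel's workers. The mean of $\phi$ is a multilinear function of the $k$ response means $y_1,\dots,y_k$. Its partial derivatives $\partial_m$ lie in $[-1,1]$, so its gradient has length at most $\sqrt k$.

If $\kappa>0$, then $\partial_m\sqrt{1-y_m^2}$ is the inner product of $\phi$ with the standardized $m$-th response. These responses are orthonormal, so Bessel's inequality gives $4\kappa(1-\kappa)\sum_m\partial_m^2\le1$.

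In both cases the gradient has length at most $1/(\tau\sqrt k)$. The restriction of $x-x'$ to the random workers has expected Euclidean length at most $\sqrt k\|x-x'\|$. □

**Lemma 6.2.** *Let $A_+,A_-\subseteq\Omega$ be closed sets at distance at least $w>0$, and put $P=(1-|A_+|-|A_-|)/w$. Then*

$$\min\{|A_+|,|A_-|\}\le CP^{d/(d-1)}.$$

*Moreover, let $t_0,\dots,t_n$ be independent and uniform on $\Omega$, and let $t_*$ be the nearest of $t_1,\dots,t_n$ to $t_0$. The probability that $t_0$ and $t_*$ lie in opposite sets is at most $C\Psi(P,n)$.*

*Proof.* We may assume that both sets are nonempty. The function $v(t)=\min\{1,\operatorname{dist}(t,A_-)/w\}$ equals 0 on $A_-$ and 1 on $A_+$. Its gradient vanishes almost everywhere on these sets, so $\int_\Omega|\nabla v|\le P$.

The Sobolev–Poincaré inequality [7] bounds the $L^{d/(d-1)}(\Omega)$ norm of $v-\int v$ by $C\int|\nabla v|$. Since $|v-\int v|\ge\frac12$ throughout one of the two sets, the first claim follows.

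A ball of radius $r\le\sqrt d$ centered in $\Omega$ covers volume at least $cr^d$ of $\Omega$. Hence the density of $(t_0,t_*)$ at $(x,x+z)$ is at most $p(z)=Cne^{-cn|z|^d}$. By scaling,

$$\int p(z)\,dz\le C,\qquad\int|z|\,p(z)\,dz\le Cn^{-1/d}.$$

The first estimate shows that $t_*$ has bounded density. So the probability in question is at most $C\min\{|A_+|,|A_-|\}$.

Next, $\Omega$ is convex, so integration along segments gives $\int|v(x+z)-v(x)|\,dx\le|z|P$, where the integral is over $x$ with $x,x+z\in\Omega$. The probability is therefore also at most $\mathbb E|v(t_0)-v(t_*)|\le CPn^{-1/d}$. □

**Lemma 6.3.** *In the setting of Corollary 5.3, there are closed sets $A_\pm\subseteq\Omega$ at distance at least $ch$ such that $\mathbb P(t\notin A_{a\phi})\le6D$. In particular, $1-|A_+|-|A_-|\le6D$.*

*Proof.* Draw two panels independently given $(t,a)$, with fresh responses if they share a worker. Their outputs differ with probability $\frac12\int(1-u^2)$.

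Draw a third panel from the workers used by neither. By permutation symmetry, it forms a uniformly random disjoint pair with each of the first two. If the first two outputs differ, one of them differs from the third. Hence $\int(1-u^2)\le4D$.

Set $A_\pm=\{\pm u\ge\frac12\}$. Since $\|g(t)-g(t')\|\le2\Lambda|t-t'|$, Lemma 6.1 puts these sets at distance at least $\tau/(2\Lambda)$. Given $t$, the event $t\notin A_{a\phi}$ has probability 1 if $|u|<\frac12$, and $(1-|u|)/2$ otherwise. Both are at most $\frac43(1-u^2)$. Integrating over $t$ completes the proof. □

*Proof of Corollary 5.3.* Lemma 6.3 gives $\mathbb P(a\phi=\pm1)\le|A_\pm|+6D$. Apply Lemma 6.2. □

*Proof of Theorem 5.1.* Label a non-gold task 0 and the gold tasks $1,\dots,n$. The fit used for task 0 is independent of these tasks. At a cost of $\eta$, condition on a fit with $d_{TV}(Q_{\hat f},Q_f)\le\eta$. Let $\phi$ be an optimal neutral rule for the *true* model $f$. Write $\phi(Z)$ for its value on the first $k$ entries of a record.

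*Step 1: $\phi$ is reproducible under $\hat f$.* Consider two panels taken from fixed, possibly overlapping, positions of one record. Under $f$, their outputs differ with probability at most $2R_k(f)$. This event depends only on the record, so under $\hat f$ its probability is at most $2R_k(f)+\eta$.

A panel can be changed into a disjoint one in $\lceil k/(\ell-k)\rceil$ steps, each replacing at most $\ell-k$ entries. Two consecutive panels involve at most $\ell$ workers, so by exchangeability the preceding bound applies to them. Thus $D\le2\bar R$ under $\hat f$. Let $A_\pm$ be the sets given by Lemma 6.3 for $\hat f$ and $\phi$.

*Step 2: coupling.* The law of $(Z_i,\tilde t_i,\tilde a_i)$ is within total variation $\eta$ of the joint law of record, feature and answer under $\hat f$. Independently for $i=0,\dots,n$, couple it optimally to a triple $(Z_i',t_i',a_i')$ having the latter law.

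Call $i$ *good* if the two triples coincide, $\phi(Z_i)=a_i$, and $t_i'\in A_{a_i'\phi(Z_i')}$. Each task is bad with probability at most $C\bar R$. A good task satisfies

$$\tilde t_i=t_i'\in A_{a_i\tilde a_i}.\tag{1}$$

*Step 3: nearest neighbors are usually good.* We use Stone's argument [19]. Let $\nu(i)$ be the nearest neighbor of $i$ among the other points of $\tilde t_0,\dots,\tilde t_n$. These points are independent and have a density, so ties have probability zero. Two points with the same nearest neighbor subtend an angle of at least $60^\circ$ there, so $|\nu^{-1}(0)|\le C$. By exchangeability,

$$\mathbb P(\nu(0)\text{ is bad})=\mathbb E\big[\mathbb I(0\text{ is bad})\,|\nu^{-1}(0)|\big]\le C\bar R.$$

The same bound holds for the nearest neighbor $\nu'(0)$ computed from $t_0',\dots,t_n'$.

Suppose $0$, $\nu(0)$ and $\nu'(0)$ are all good. These tasks have the same positions in both arrays, so $\nu(0)=\nu'(0)=:j$. The algorithm errs exactly when $a_0\tilde a_0\ne a_j\tilde a_j$. By (1), the point $t_0'$ and its nearest neighbor then lie in opposite sets. The $t_i'$ are independent and uniform, so Lemma 6.2 bounds the probability of this by $C\Psi(\bar R/h,n)$. □

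*Proof of Lemma 4.2.* Bounded Lipschitz functions on $\Omega$ have sup-norm metric entropy at most $Cr^{-d}$ at radius $r\le1$ [13]. So $\mathcal F$ has a net of radius $\eta/(6\ell)$ and size $N$, with $\ln N\le CW(\ell/\eta)^d$. Coupling the responses shows that some member has record law within $\eta/6$ of $Q_f$.

The minimum distance estimate [6, Chapter 6] has total variation error at most three times the best error in the net, plus twice the largest empirical deviation over a fixed family of at most $N^2$ events. By Hoeffding's inequality, that deviation exceeds $\eta/4$ with probability at most $2N^2\exp(-\lfloor T/3\rfloor\eta^2/8)\le\eta$. □

### 6.2 Proofs of the lower bounds

We need to bound the oracle errors of explicit models. By Maclaurin's inequality, the mean product of $k$ nonnegative numbers sampled without replacement is at most the $k$-th power of the population mean. Exponential moment bounds for independently sampled workers therefore apply to panels.

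**Lemma 6.4.** *Let $f\in\mathcal F$ and $0<\rho\le1$. If $\|g(t)+g(t')\|\ge\rho$ for all $t,t'$ in a measurable set $A$, then*

$$R_k(f)\le1-|A|+C\rho^{-d}e^{-k\rho^2/256}.$$

*Proof.* Take a $(\rho/4)$-net $\mathcal N\subseteq g(A)$ of size at most $C\rho^{-d}$. Fit the responses by least squares over $\mathcal N\cup-\mathcal N$, and output the sign of the set containing the best fit.

By symmetry, suppose $a=1$, and let $t\in A$. Choose $x\in\mathcal N$ within $\rho/4$ of $g(t)$. Take any $x'\in-\mathcal N$, so that $\Delta=\|x-x'\|\ge\rho$. For a random worker $J$ with response $Y$, put $X=(Y-x'_J)^2-(Y-x_J)^2$. Then

$$|X|\le8,\qquad\mathbb EX\ge\Delta^2-2\Delta\cdot\tfrac\rho4\ge\tfrac12\Delta^2,\qquad\mathbb EX^2\le16\Delta^2.$$

Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-X/64}\le1-\Delta^2/256$. So $x'$ fits at least as well as $x$ with probability at most $e^{-k\rho^2/256}$. A union bound over $x'$ finishes the proof. □

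*Proof of Theorem 5.4.* Taking $C_0$ large forces $k$ to be large. Below, $\lambda>0$ is a constant small enough to place the models in $\mathcal F$. We begin with three observations.

*Boundary layers.* Let $\Gamma$ be the union of the boundaries of $K$ cubes of side $r\ge w$. Its $xw$-neighborhood has volume at most $CKr^{d-1}w(1+x)^d$. Hence

$$\int_\Omega e^{-c\operatorname{dist}(t,\Gamma)/w}\,dt\le CKr^{d-1}w.\tag{2}$$

The same bound holds with $(\operatorname{dist}(t,\Gamma)/w)^2$ in the exponent.

*Descriptions.* We will draw a model uniformly from a finite family and reveal a *description* of each task. The description determines the expected row without knowledge of the model, and its law is the same throughout the family. An algorithm can simulate all responses from the descriptions, so it suffices to consider algorithms that see only descriptions and side information.

*One bit.* Suppose the descriptions identify disjoint groups of tasks with probabilities $p_1,\dots,p_m$. Suppose also that they determine the answers in group $s$ up to a common sign $b_s$, where these signs are independent and uniform. Then, as $T\to\infty$, any algorithm with one bit has

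$$\mathbb E[\mathcal L_1]\ge\tfrac12\Big(\sum_sp_s-\big(\textstyle\sum_sp_s^2\big)^{1/2}\Big)-o(1).\tag{3}$$

To see this, condition on the descriptions and the algorithm's randomness, and let $\hat p_s$ be the empirical group frequencies. There are two possible outputs. Their losses $X,X'$ on the groups both have mean $\frac12\sum\hat p_s$, and $X-X'=\sum b_s\alpha_s$ with $|\alpha_s|\le\hat p_s$. Now apply Cauchy–Schwarz to the last term of $\min\{X,X'\}=\frac12(X+X'-|X-X'|)$.

**The term $R$ in (a) and (c).** Let $B\subseteq\Omega$ be a cube of side $r\ge h$, and set $g_j(t)=\lambda\operatorname{dist}(t,B)$. Majority vote and (2) give $R_k\le Cr^d$, so we may take $r^d=R/C$. The answers to tasks in $B$ are independent fair signs given all responses and expected rows. Any $n$ queries therefore leave expected loss at least $\frac12(r^d-n/T)\ge cR$.

**Part (a), and part (b) for $\kappa>0$.** Let $r\ge h$, and let $N\ge1$ be an integer with $Nr\le\frac12$. Tile $B=[-Nr,Nr]^d$ by cells of side $r$. Let $\Delta(t)$ be the distance to the union of their boundaries.

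The cells form pairs $\{E,-E\}$. Give each pair an independent uniform sign. Let $b(t)$ be this sign inside $B$ and 1 outside. Then $b\Delta$ is even and 1-Lipschitz. With $e_m(j)=\cos(2\pi mj/W)$, define

$$g(t)=\lambda\Big(b(t)\Delta(t)\mathbf 1+\sum_{m=1}^dt^{(m)}e_m\Big).$$

Describe a task by $x=at$ and $s=ab(t)$. For every $b$, this pair is uniform on $\Omega\times\{-1,1\}$, and

$$ag(t)=\lambda\Big(s\Delta(x)\mathbf 1+\sum_mx^{(m)}e_m\Big),\qquad a=s\,b(x).$$

We bound the oracle error. Since $W>2d$, the vectors $\mathbf 1,e_1,\dots,e_d$ are orthogonal and $\|e_m\|^2=\frac12$. The panel averages of $Y/\lambda$ and $2Ye_m(J)/\lambda$ thus give unbiased estimates $\hat y$ of $s\Delta(x)$ and $\hat x$ of $x$. The rule $\operatorname{sign}(\hat y)\,b(\hat x)$ is correct when both estimation errors are below $\Delta(x)$. By Hoeffding's inequality, it fails with probability at most $Ce^{-ck\Delta(x)^2}$. By (2),

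$$R_k\le C_1N^dr^{d-1}h.$$

Put $P=R/(C_1h)$ and $r=\min\{\frac12n^{-1/d},P^{1/(d-1)}\}$. If $r<h$, then $\Psi(P,n)\le2Pr\le CR$, and the term $R$ already proves (a). Otherwise, take the largest $N$ with $Nr\le\frac12$ and $N^dr^{d-1}\le P$. All the models then belong to $\mathcal F(k,R)$, and maximality gives

$$|B|\ge((N+1)r)^d\ge\min\{2^{-d},Pr\}\ge c\Psi(P,n).$$

A given pair of cells contains no gold task with probability at least $1-2nr^d\ge\frac12$. Its sign then remains uniform. So each non-gold task is mislabeled with probability at least $|B|/4$, which proves (a).

For (b), take $n=1$. Then $r\ge h$, because $R\ge C_0h^d$. There are at least $2^{d-1}\ge2$ pairs of equal volume, so (3) gives loss at least $c|B|$. Finally, $\Psi(R/h,1)\ge R$ whenever $h^d\le R\le1$.

**Part (b) for $\kappa=0$.** Here $h=1/k$. Place cubes $B_+,B_-$ of side $r\in[h,\frac14]$ in opposite corners of $\Omega$. Let $\Delta(t)$ be the distance to their boundaries. The function

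$$\theta(t)=\frac{4\operatorname{dist}(t,B_+)}{\operatorname{dist}(t,B_+)+\operatorname{dist}(t,B_-)}$$

is 8-Lipschitz. Divide the workers into four groups of nearly equal size, and choose $(p,p')\in\{(2,3),(3,2)\}$. Give group $m\in[4]$ the accuracy

$$\begin{cases}1-\Delta(t)\,\mathbb I(m=p)&\text{on }B_+,\\ \Delta(t)\,\mathbb I(m=p')&\text{on }B_-,\\ \min\{1,\max\{0,m-\theta(t)\}\}&\text{elsewhere.}\end{cases}$$

These functions are 8-Lipschitz. Our family consists of these two models and their complements $1-f$. A model and its complement have the same oracle error.

We claim that a panel determines the answer if it meets all four groups and is not unanimous.

- Inside the cubes, all responses from groups 1 and 4 agree. The dissenting group identifies the cube, and hence the answer.
- Outside the cubes, group 1 contains a wrong response and group 4 contains a right one, so this case is recognizable. If group 4 is unanimous, it is right. Otherwise all of group 1 is wrong.

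A panel misses a group or is unanimous with probability at most $Ce^{-ck\Delta(t)}$. By (2), $R_k\le C_2r^{d-1}h$. We take $r=\min\{\frac14,(R/(C_2h))^{1/(d-1)}\}$, which is at least $h$.

Describe a task in a cube by the index of its noisy group, by $\Delta(t)$, and by the common response of the other groups. Describe any other task by $(t,a)$, or by $(t,-a)$ in the complemented models. Exchanging $p$ and $p'$ negates the answers in the cubes, while complementing negates all answers. So (3) applies with probabilities $2r^d$ and $1-2r^d$. It gives loss at least $r^d/2-o(1)\ge c\Psi(R/h,1)$.

**Part (c).** We hide a few reversed cells among many indistinguishable ones. Put $\rho=C_3\sqrt{\ln k/k}$, with $C_3$ large. Let $r\ge\rho$ be a power of $\frac12$, and let $N\ge1$ be an integer with $Nr\le\frac14$.

Let $B_+=\{t\in\Omega:t^{(1)}\ge0\}$. Let $B_-$ be the cube of side $Nr$ at the corner $(-\frac12,\dots,-\frac12)$. Tile both by cells of side $r$. There are $L\le k^{d/2}$ cells in total, and $K=N^d\le L/8$ of them lie in $B_-$.

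Choose $v,v',e_1,\dots,e_L\in\{-1,1\}^W$ whose pairwise normalized inner products are at most $\frac1{10}$ in absolute value. Random signs work for large $k$, since $W\ge3k$. Any linear combination of four of these vectors has norm at least half the Euclidean length of its coefficient vector.

Name the cells by a uniformly random bijection $\sigma$ onto $[L]$. Define

$$\theta(t)=\pi\max\{0,1-4\operatorname{dist}(t,B_-)\},\qquad g(t)=\lambda\big(v\cos\theta(t)+v'\sin\theta(t)+\xi(t)\big).$$

Here $\xi(t)=\pm\operatorname{dist}(t,\partial E)\,e_{\sigma(E)}$ in a cell $E\subseteq B_\pm$, and $\xi=0$ elsewhere. Note that $\theta=0$ on $B_+$ and $\theta=\pi$ on $B_-$.

Remove the points within distance $\rho$ of the boundary of a cell of $B_-$. They have volume at most $CKr^{d-1}\rho$. For two remaining points $t,t'$, consider the coefficients of $(g(t)+g(t'))/\lambda$.

- If either point lies in a cell $E\subseteq B_-$, the coefficient of $e_{\sigma(E)}$ is at most $-\rho$.
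- Otherwise both angles lie in $[0,\pi-4\pi\rho]$. The coefficients of $(v,v')$ then have length $2\cos\frac{\theta(t)-\theta(t')}2\ge8\rho$.

So $\|g(t)+g(t')\|\ge\lambda\rho/2$. For $C_3$ large, the exponential term in Lemma 6.4 is at most $C\rho^d$. Therefore $R_k\le C_4N^dr^{d-1}\rho$.

Put $P=R/(C_4\rho)$. Let $r$ be the largest power of $\frac12$ not exceeding $\min\{\frac14n^{-1/d},P^{1/(d-1)}\}$. If $r<\rho$, then $\Psi(P,n)\le CR$, and the term $R$ suffices. Otherwise, take the largest $N$ with $Nr\le\frac14$ and $N^dr^{d-1}\le P$. As in (a), $R_k\le R$ and $Kr^d\ge c\Psi(P,n)$. Also $L\ge r^{-d}/2\ge8n$.

Describe a task outside the cells by $(t,a)$. Describe a task in $E\subseteq B_\pm$ by the name $\sigma(E)$, the distance $\Delta=\operatorname{dist}(t,\partial E)$, and the sign $s=\pm a$. Its expected row is $\lambda s(v+\Delta e_{\sigma(E)})$. Its answer is $-s$ exactly when its name belongs to the set $\mathcal S$ of names of cells in $B_-$. Given all descriptions, $\mathcal S$ is a uniform $K$-subset of $[L]$.

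A gold query reveals at most whether one name belongs to $\mathcal S$. We may assume that exactly $n$ distinct names are tested. The $K'$ undiscovered members of $\mathcal S$ are then uniformly placed among the other $L-n$ names. For every strategy, $\mathbb EK'=K(1-n/L)$ given the descriptions.

Since $K'/(L-n)<\frac12$, each task with an untested name is mislabeled with conditional probability at least $K'/(L-n)$. For large $T$, with probability at least $\frac12$, every name is carried by at least $Tr^d/2$ tasks. The expected loss is thus at least $\frac14K(1-n/L)r^d\ge c\Psi(P,n)$. □

### 6.3 Proof of the polynomial-time bound

*Proof of Theorem 5.6.* We first implement Step 2. Introduce Boolean variables $x_{i,s}$, meaning $b_i=s$, for $s=\pm1$. Include each clause $x_{i,1}\vee x_{i,-1}$ once. Whenever $(i,s)\ne(i',s')$ and $\|s\hat H_i+s'\hat H_{i'}\|\le\tau/2$, include $T+1$ copies of $\neg x_{i,s}\vee\neg x_{i',s'}$.

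The minimum number of violated clauses equals the minimum number of zeros of a separated vector. For a 2CNF formula on $N$ variables, this minimum can be approximated within a factor $O(\sqrt{\ln N})$ in randomized polynomial time [1]. Repetition reduces the failure probability to $1/T$. If the returned assignment violates a repeated clause, we use $b=0$, which costs less.

Let $u$ correspond to an optimal neutral rule for $f$. Call task $i$ *clear* if $u(t_i)>\frac12$, and *accurate* if $\|\hat H_i-H_i\|\le\tau/8$. Since $\int(1-u)=2R_k$, a task is unclear with probability at most $4R_k$. Outside an event of probability $\eta+1/T$, at most $C(R_kT+\ln T)$ tasks are unclear and at most $64\zeta T/\tau^2$ are inaccurate.

For two clear tasks, $U(g(t_i))-U(-g(t_{i'}))>1$. Lemma 6.1 then gives $\|a_iH_i+a_{i'}H_{i'}\|>\tau$. So the vector that equals $a_i$ on clear, accurate tasks and zero elsewhere is separated. For the computed vector $b$, call a task *usable* if it is accurate and $b_i\ne0$. It follows that at most $C\mu T$ tasks are unusable.

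If two usable tasks have $a_ib_i\ne a_{i'}b_{i'}$, then

$$2\Lambda|t_i-t_{i'}|\ge\|g(t_i)-g(t_{i'})\|=\|b_iH_i+b_{i'}H_{i'}\|>\tau/4.$$

Tile $\Omega$ by equal cubes of diameter between $ch$ and $\tau/(32\Lambda)$. By Chernoff's bound, with probability at least $1-1/T$, each cube contains between half and twice its expected number of tasks.

Let $A_\pm$ be the union of the cubes containing a usable task with $a_ib_i=\pm1$. These sets are at distance at least $\tau/(16\Lambda)$. The remaining cubes contain only unusable tasks, so their total volume is at most $C\mu$. By Lemma 6.2, one of $A_\pm$ contains at most a fraction $C\Psi(\mu/h,1)$ of the tasks.

Thus $b$ differs from $a$ or from $-a$ on at most a fraction $C[\mu+\Psi(\mu/h,1)]$ of the tasks. Choosing the sign by a random gold task at most doubles this in expectation. The failure probabilities of order $1/T$ are absorbed in $\mu$. □

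## 7 DISCUSSION

In the Lipschitz model, ground truth is needed to orient regions of tasks that are enclosed by ambiguous ones. The oracle error limits the total boundary of such regions. This determines both when one bit can replace the majority assumption and how much each further gold task is worth.

Several gaps remain. Our optimal algorithm uses exhaustive search. The polynomial-time variant covers one gold task, inflates the oracle error by $\sqrt{\ln T}$, and needs enough responses to estimate most rows to precision $h$. For adaptive gold tasks, the bounds differ by a logarithmic factor. For $\kappa=0$, we have proved optimality only for $n=1$.

Connectedness of the latent space matters as well. In a piecewise Lipschitz model, each piece can be complemented separately, so one bit cannot suffice in general. In the other direction, our lower bounds use functions with corners. It would be interesting to know how far higher smoothness raises the oracle error that one bit can tolerate.
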